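# Turning Source Records into Target Records under Latent Subgroup Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift or label shift, the source can be resampled into labeled target data without modeling the features. We ask when this is possible under latent subgroup shift, given concepts and a proxy in the source. We determine the exact minimax error of producing one labeled target record from unlimited data. It can be large even though the target distribution is identified. Without the concept, and under a spanning condition, it vanishes exactly when the target subgroup proportions are a mixture of the proxy's posteriors. The concept allows more, because it lets the label act as a catalyst: the label is used to select records and is then restored. We characterize the closure of the shifts reachable in this way by explicit linear inequalities. The concept adds no shifts for two subgroups, and can add shifts for almost every proxy with three or more. With $b$ labels it can lower the error from nearly $1-1/b$, the largest possible value, to zero. In the interior of the reachable region we construct a sampler that is exact even though the shift and all mechanisms are unknown.

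## 1 Introduction

Suppose hospital $P$ has labeled records and hospital $Q$ has only unlabeled ones. The most useful thing $P$ could send is a labeled dataset with exactly the distribution of $Q$. Every method for training, calibration or testing could then be run on it, with its i.i.d. guarantees intact. Under covariate or label shift with known, bounded weights, rejection sampling produces such a dataset however complicated the features are [24].

Alabdulmohsin et al. [1] study a harder shift, in which the hospitals differ in the prevalence of an unobserved subgroup $U$. They identify $q(Y\mid X)$ using two additional source variables: a proxy $W$ of $U$, and a concept $C$ that separates the features $X$ from the label $Y$ within each subgroup. Identification does not provide a sampler, because the acceptance probability should depend on $U$. We therefore ask: *which latent shifts can be sampled, and what does the concept contribute?*

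Given the concept, the label is a second noisy reading of $U$, so it can help to select records. But selecting on the label distorts it, and the output needs a label with the original law $p(Y\mid C,U)$. One might expect the repair to use up all the information gained. For exact sampling, it does when there are two subgroups. With three, it need not.

**Contributions.** We find the minimax error over all samplers, with and without the concept, and characterize when it is zero (Theorem 1). We determine which shifts a concept can make reachable, and which proxies can benefit (Theorem 2). We show that the benefit can be maximal (Theorem 3), and quantify how it depends on the number of labels (Proposition 1). Finally, we give an exact sampler for unknown shifts and mechanisms (Theorem 4).

**Notation.** We write $k$, $b$ and $k_W$ for the numbers of values of $U$, $Y$ and $W$. The spectral radius is $\rho$, the all-ones vector and matrix are $\mathbf 1$ and $\mathbf J$, and TV is total variation distance. Positivity of vectors and matrices is entrywise.

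## 2 Related Work

**Latent shift.** Work following [1] has changed the assumptions needed for identification. Tsai et al. [22] allow general $U$ when the proxy is also observed in the target. Prashant et al. [19] replace the concept with a weak overlap condition. Rahiminasab et al. [20] use several source domains to handle incomplete proxies. These results concern the target predictor. To our knowledge, none of them asks whether labeled target data can be generated.

**Weights and samplers.** Inverting a channel gives unbiased weights that may be negative. This idea underlies label noise corrections [18] and treatment bridge functions [5]. Lemma 1 is an instance of it, and we do not claim it as new. Sampling correctors [4] also convert samples of one law into samples of another, using shape constraints. Our lower bound hides structure in a large feature space, as Ben-David and Urner [2] do for covariate shift. Our exact sampler uses ideas from Bernoulli factories [8, 11, 15, 17] and randomized telescoping [21].

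**Comparison of experiments.** Our criterion is a form of Blackwell's order [3] that permits selection, close to the weighted garbling of Kim and Obara [12]. Catalysis was discovered for entanglement by Jonathan and Plenio [10]. For Blackwell's order without selection, large-sample and catalytic comparisons are governed by Rényi-type divergences [6, 16]. Our inequalities (3) are dual to monotones of the tropical type in [6], and their necessity reflects Kingman's log-convexity of the spectral radius [13]. We prove them directly.

## 3 Setup and Preliminaries

We use the model of [1].

**A1.** *The variables $U,C,W,Y$ are finite, with $k,b\ge2$. The source factorizes as*
$$p(u)\,p(dx,c\mid u)\,p(w\mid u)\,p(y\mid c,u).$$
*The target replaces $p(u)$ by $q(u)$. We observe $(X,C,W,Y)$ in the source and $X$ in the target.*

Write $r_u=q(u)/p(u)$, and let $\boldsymbol\pi_{c,u}\in\mathbb R^b$ be the vector $p(\cdot\mid c,u)$ of label probabilities.

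An analyst can usually model a coarse summary of $X$, such as a cluster index. We represent it by a fixed finite partition of the feature space, and let $F$ be the cell containing $X$. A model then has two parts:

- the finite **tables** $p(u,f,c)$, $p(w\mid u)$, $\boldsymbol\pi_{c,u}$ and $q(u)$;
- the **feature law** $p(dx\mid u,f,c)$.

**A2.** *The tables are positive, the matrix $[p(w\mid u)]$ has rank $k$, and the vectors $\boldsymbol\pi_{c,u}$ are not all equal.*

**A3.** *Each cell is an uncountable Borel subset of a Euclidean space, and the feature law is unrestricted.*

**Samplers.** A *sampler* is a randomized procedure that reads from independent i.i.d. source and target streams and outputs a pair $(\hat X,\hat Y)$. It must halt almost surely under every feature law. It may read any number of records, and $\hat X$ need not be among them. Its *error* is the supremum, over feature laws, of the TV distance between the law of its output and $Q_{XY}$. A sampler is *blind* if it does not read $C$. Running a sampler of error zero on fresh data repeatedly gives an i.i.d. labeled target dataset. Until Section 6, samplers may know the tables.

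**Signed weights.** In this setting, identification does not require the concept.

**Lemma 1.** *Assume A1–A2 and that $[p(f,w)]$ has rank $k$. Then the system $q(f)=\sum_wh(w)p(f,w)$ has a solution. Every solution satisfies $\mathbb E_Q[\ell(X,C,Y)]=\mathbb E_P[h(W)\ell(X,C,Y)]$ for all bounded $\ell$.*

*Proof.* The system reads $\sum_up(u,f)\big(\sum_wh(w)p(w\mid u)-r_u\big)=0$. Since $[p(u,f)]$ has rank $k$, it is equivalent to $\mathbb E[h(W)\mid U]=r_U$, which is solvable by A2. Now use the independence of $W$ and $(X,C,Y)$ given $U$. ∎

The weights can be chosen nonnegative exactly when $\mathbf r$ lies in the **proxy cone**
$$\mathcal K_W=\Big\{\Big(\sum_wh(w)p(w\mid u)\Big)_{u}:\ h\ge0\Big\}.$$
By Bayes' rule, this says that $q(U)$ is a mixture of the posteriors $p(U\mid W=w)$.

## 4 Sampling Under Latent Shift

### 4.1 Elementary Samplers

Let $O=(F,C,W,Y)$. One elementary sampler waits for a source record with $O=o$, and outputs its features with a prescribed label $y_0$. Another does the same with a target record in a prescribed cell $f_0$. The laws of the chosen record's $(U,F,C)$ together with the output label are
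$$p(u,f,c\mid O=o)\,1\{y=y_0\}\qquad\text{and}\qquad q(u,f,c\mid F=f_0)\,1\{y=y_0\}.\tag{1}$$
Let $\delta$ be the TV distance from the table $q(u,f,c,y)$ to the convex hull of the tables (1). Define $\delta^-$ in the same way with $O=(F,W,Y)$. Both are values of finite linear programs.

### 4.2 The Minimax Error

**Theorem 1 (Minimax error).** *Assume A1–A3.*

*(a) The least error of a sampler is $\delta$. The least error of a blind sampler is $\delta^-$.*

*(b) We have $\delta=0$ if and only if, for each $c$, there are nonnegative $b\times b$ matrices $\boldsymbol\Omega^c_w$ such that*
$$\Big(\sum_wp(w\mid u)\,\boldsymbol\Omega^c_w\Big)\boldsymbol\pi_{c,u}=r_u\,\boldsymbol\pi_{c,u}\qquad\text{for all }u.\tag{2}$$

*(c) Suppose that for each $u$ the vectors $\{\boldsymbol\pi_{c,u}\}_c$ span $\mathbb R^b$. Then $\delta^-=0$ if and only if $\mathbf r\in\mathcal K_W$.*

A solution of (2) is a rule for selecting and relabeling. It keeps a record $(x,c,w,y')$ and gives it label $y$ with probability proportional to $\Omega^c_w(y,y')$. Within subgroup $u$, this multiplies the mass by a factor proportional to $r_u$ and preserves the label distribution. Selection on the proxy alone is the case $\boldsymbol\Omega_w^c=h(w)\mathbf I$. For binary labels, the hypothesis in (c) says only that the concept affects the label in each subgroup.

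**Proof sketch.** Full proofs are in the Appendix. For the lower bound, we give each $(u,f,c)$ its own large random set of feature values. The features then determine the subgroup, so selecting the wrong subgroup shows up in TV. To the sampler, however, the features within a cell look like independent noise.

**Remark 1.** Criterion (2) does not involve the partition. If it fails, no finite summary of $X$ makes the error zero, even when that summary is modeled perfectly.

**Remark 2.** Under (2), $\sum_y\Omega^C_W(y,Y)\,\ell(X,y)$ is an unbiased estimate of the target risk for every bounded loss $\ell$. Its weights are nonnegative, so it preserves convexity in the predictor. The weights of Lemma 1 need not.

## 5 What Concepts Add to Proxies

Fix the proxy. Since (2) is a separate condition for each $c$, we drop that index. We also ignore the normalization of $\mathbf r$, because (2) is homogeneous. Let $\mathcal S_b$ be the set of positive $\mathbf r$ for which (2) is solvable for some positive $b$-valued *label channel* $(\boldsymbol\pi_u)_u$. It contains $\mathcal K_W\setminus\{0\}$.

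**Which shifts can become reachable?** Let $\mathcal R_W$ be the set of positive $\mathbf r$ with the following property. For each subgroup $j$, there is a probability vector $\nu_j$ on proxy values such that
$$\log\frac{r_j}{r_u}\ \le\ \sum_w\nu_j(w)\log\frac{p(w\mid j)}{p(w\mid u)}\qquad\text{for all }u\ne j.\tag{3}$$
Put $L=\max_{w,j,u}\log\{p(w\mid j)/p(w\mid u)\}$. Closures below are taken in the open positive orthant.

**Theorem 2 (Reach of a concept).** *Let $[p(w\mid u)]$ be positive and of rank $k$.*

*(a) The closure of $\bigcup_b\mathcal S_b$ is $\mathcal R_W$. If all the inequalities (3) hold with slack $\gamma>0$, then $\mathbf r\in\mathcal S_{kN}$ for every integer $N>k_WL/\gamma$.*

*(b) If every facet inequality of $\mathcal K_W$ involves only two coordinates, then $\mathcal R_W=\mathcal K_W\setminus\{0\}$. Otherwise $\mathcal S_2$ already contains a shift outside $\mathcal K_W$.*

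*For the memberships asserted in (a) and (b), an open set of label channels works.*

When $k=2$, the first case of (b) always applies, so no concept enlarges the set of reachable shifts. When $k\ge3$, the entries of a facet normal are, up to sign, $(k-1)$-minors of the proxy matrix. These are nonzero for almost every proxy, so the second case applies. By openness, we can give $b$ concept values slightly different channels that satisfy the hypothesis of Theorem 1(c). This yields models with $\delta=0<\delta^-$.

**Proof sketch.** Equation (2) says that $r_u$ is the Perron root of a nonnegative matrix that depends linearly on $p(\cdot\mid u)$. The inequalities (3) say that a relative entropy rate between two associated Markov chains is nonnegative. Conversely, cyclic matrices have geometric means as their Perron roots, and direct sums take maxima. These two operations suffice.

**How large can the gain be?** Attaching a uniformly random label to a target record has error at most $1-1/b$. A blind sampler may be unable to do appreciably better.

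**Theorem 3 (Maximal gain).** *For every $b\ge2$ and $\eta>0$, there are tables satisfying A1–A2, with $k=k_W=2b$, such that $\delta=0$ and $\delta^-\ge1-1/b-\eta$.*

**How many labels are needed?** Consider the symmetric proxy, for which $k_W=k$ and $p(w\mid u)\propto1+(\lambda-1)1\{w=u\}$ with $\lambda>1$. Define
$$\mathcal B(m)=\Big\{a\big(\mathbf 1+(\lambda-1)\mathbf t\big):\ a>0,\ \mathbf t\in[0,1]^k,\ \textstyle\sum_ut_u\le m\Big\}.$$

**Proposition 1.** *For the symmetric proxy, $\mathcal B\big(\tfrac{b+1}2\big)\subseteq\overline{\mathcal S_b}\subseteq\mathcal B(b)$. If $b\ge k$, then*
$$\overline{\mathcal S_b}=\mathcal R_W=\{\mathbf r>0:\ \max_ur_u\le\lambda\min_ur_u\}.$$

Thus the proxy alone can raise one subgroup by the factor $\lambda$ relative to the rest. With a concept and $b<k$ suitable labels, one can come arbitrarily close to raising $b$ subgroups by that factor at once.

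## 6 Exact Sampling with Unknown Tables

We now remove the assumption that the tables are known. Plugging in estimates would leave a bias, but a randomized correction removes it.

Let $\mathbf A=[p(f,w)]$ and $\mathbf A_c=[p(f,c,w,y')]$, with rows indexed by $f$. For $0<\varepsilon<1$, let $\mathcal M_\varepsilon$ be the class of models satisfying A1–A2 in which:

- the $k$-th singular values of $\mathbf A$ and of each $\mathbf A_c$ are at least $\varepsilon$;
- equation (2) has a solution with all entries in $[\varepsilon,1/\varepsilon]$.

**Theorem 4 (Exact sampling).** *Fix $\varepsilon$, the alphabets and the partition. There is one sampler whose output has law exactly $Q_{XCY}$ under every model in $\mathcal M_\varepsilon$. The expected number of records it reads is bounded by a constant depending only on $\varepsilon$, the alphabet sizes and the number of cells.*

*A model satisfying A1–A2 belongs to some $\mathcal M_\varepsilon$ whenever $\mathbf A$ and all $\mathbf A_c$ have rank $k$ and $\mathbf r$ is interior to the set of shifts solving (2) for its label channels.*

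Let $\theta$ collect the observable probabilities $p(f,c,w,y)$ and $q(f)$. The proof constructs a smooth function $\boldsymbol\Omega(\theta)$ that solves (2) throughout $\mathcal M_\varepsilon$. It does not recover $U$ or use an eigendecomposition.

**Algorithm 1: Drawing one labeled target record.**

1. From fresh source and target records, compute an unbiased estimate $\hat{\boldsymbol\Omega}$ of $\boldsymbol\Omega(\theta)$ with entries in $[0,3/\varepsilon]$ (Lemma 3).
2. Draw a fresh source record $(X,C,W,Y)$.
3. Output $(X,C,y)$ with probability $\frac{\varepsilon}{3b}\hat\Omega^C_W(y,Y)$, for $y=1,\dots,b$. With the remaining probability, return to step 1.

## 7 Worked Examples

**Three subgroups and a binary label.** Fix a concept value. Let a binary proxy $W_0$ and the label satisfy
$$p(W_0=1\mid u)=(\tfrac15,\tfrac12,\tfrac45),\qquad p(Y=1\mid c,u)=(\tfrac13,\tfrac12,\tfrac23).$$
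Keep the records with $W_0\ne Y$ and flip their labels. The three subgroups survive with probabilities $(\frac25,\frac12,\frac25)$. Their new label probabilities are again $(\frac13,\frac12,\frac23)$. This realizes the shift $\mathbf r\propto(4,5,4)$.

To give the proxy rank three, append a conditionally independent bit with success probabilities $(0.5,0.55,0.5)$. Every generator of the resulting cone satisfies $r_2\le1.1\,(r_1+r_3)/2$. So selection on the proxy alone cannot realize this shift.

**The design of [1].** Their simulation has two subgroups with $p(U=1)=0.1$. The binary proxy has accuracy $\Phi(\alpha_w)$, where $\Phi$ is the normal distribution function. By Theorems 1 and 2(b), a target is reachable exactly when $q(U=1)$ lies between the two proxy posteriors.

| $\alpha_w$ | Reachable $q(U=1)$, rounded |
|---|---|
| 1 | $[0.021,\ 0.371]$ |
| 2 | $[0.003,\ 0.827]$ |
| 3 | $[0.0002,\ 0.988]$ |

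Their main setting, $\alpha_w=1$ and $q(U=1)=0.9$, is therefore identified but not reachable. An exact sampler for it must use knowledge of the feature law, such as its Gaussian form.

## 8 Discussion

Identifying a latent shift and sampling it are different problems. A full-rank proxy, with sufficiently informative features, identifies every shift however noisy it is. Its likelihood ratios limit which shifts can be sampled. The concept is not needed for identification in this setting, yet it can decide whether sampling is possible.

**Limitations and future work.** The lower bound relies on unrestricted feature laws, and does not cover smooth or parametric families. Theorem 2 describes what a favorable label channel allows. For a given channel one must check (2). We have not determined which boundary points of $\mathcal R_W$ are attained. Positivity also matters: label shift has $Y=U$, violates A2, and is not subject to (3). Finally, Theorem 4 needs a known margin $\varepsilon$, and we have not optimized its constant or its computation.

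## Appendix: Proofs

### A.1 Proof of Theorem 1

**Upper bound in (a).** Choose an elementary sampler at random, with the mixture weights that attain $\delta$. It halts almost surely by positivity. Given $(U,F,C)$, the features are independent of $(W,Y)$ and have the same law in both domains. So the output law is obtained by applying the feature law to the mixture of the tables (1). The law $Q_{XY}$ is obtained from $q(u,f,c,y)$ in the same way. Applying a common Markov kernel does not increase TV. The same argument gives $\delta^-$ for blind samplers.

**Lower bound in (a).** The argument covers both definitions of $O$. Fix a sampler and $\eta>0$. Choose an atomless probability law $\mu_f$ on each cell.

*The reference model.* First let the feature law be $p(dx\mid u,f,c)=\mu_f(dx)$. Choose $n$ such that, with probability at least $1-\eta$, the sampler halts within the first $n$ records of each stream. Call this event $E$. The features of these $2n$ records are almost surely distinct.

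Let $t(u,f,c,y)$ be the probability that $E$ occurs, that $\hat Y=y$, and that $\hat X$ is the feature of one of these records whose triple $(U,F,C)$ equals $(u,f,c)$.

Given $O_i$, the triple of source record $i$ is independent of all visible data and of the sampler's randomness. The contribution of this record to $t$ is therefore
$$\sum_o\Pr(E,\ \hat X=X_i,\ \hat Y=y,\ O_i=o)\;p(u,f,c\mid O=o).$$
The same holds for a target record, with $F$ in place of $O$ and $q$ in place of $p$. Thus $t$ is a nonnegative combination of the tables (1), with total mass at most one.

Add a multiple of any table in (1) to obtain $t^+\ge t$ in their convex hull. For $H=\{(u,f,c,y):q>t\}$,
$$q(H)-t(H)=\sum(q-t)_+\ \ge\ \sum(q-t^+)_+\ \ge\ \delta.\tag{4}$$

*A random feature law.* Draw independent points $\xi_{u,f,c,j}\sim\mu_f$ for $j=1,\dots,N$. Let $p(dx\mid u,f,c)$ be uniform on the $N$ points with that triple. Put
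$$H_\xi=\{(\xi_{u,f,c,j},y):(u,f,c,y)\in H,\ j\le N\}.$$
All the points are almost surely distinct, so $H_\xi$ has target probability $q(H)$.

Generate each record's feature using an independent uniform index $j$. The indices of the first $n$ records of both streams are all distinct with probability at least $1-2n^2/N$. Condition on this event and average over $\xi$. These records, including their hidden variables, then have the same joint law as in the reference model.

Given these records and their indices, the unused points still have independent atomless laws. So on $E$, the output almost surely differs from every unused point. Hence
$$\Pr\big((\hat X,\hat Y)\in H_\xi\big)\le t(H)+\eta+2n^2/N.$$
By (4), some realization of $\xi$ gives TV at least $\delta-\eta-2n^2/N$. Let $N\to\infty$ and then $\eta\to0$.

**Part (b).** Consider a nonnegative combination of the tables (1). Write its coefficients as $p(o)\,\Omega_w^{f,c}(y_0,y')$ for $o=(f,c,w,y')$, and as $q(f_0)\,\tau^{f_0}(y_0)$. As a vector in $y$, the combination equals
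$$p(u,f,c)\big(\mathbf M_u^{f,c}\boldsymbol\pi_{c,u}+r_u\boldsymbol\tau^f\big),\qquad\mathbf M_u^{f,c}=\sum_wp(w\mid u)\boldsymbol\Omega_w^{f,c}.$$
A nonnegative combination that equals $q$ is automatically convex. Since $p(u,f,c)>0$, we have $\delta=0$ exactly when the system
$$\mathbf M_u^{f,c}\boldsymbol\pi_{c,u}+r_u\boldsymbol\tau^f=r_u\boldsymbol\pi_{c,u}\qquad\text{for all }u,f,c\tag{5}$$
has a nonnegative solution. A solution of (2) solves (5) with $\boldsymbol\tau^f=0$.

Conversely, take a solution of (5), fix $f$, and let $s=\mathbf 1^\top\boldsymbol\tau^f$. Summing the coordinates of (5) gives $\mathbf 1^\top\mathbf M_u^{f,c}\boldsymbol\pi_{c,u}=r_u(1-s)$, so $s\le1$. If $s=1$, the first term of (5) vanishes. Then every $\boldsymbol\pi_{c,u}$ equals $\boldsymbol\tau^f$, contradicting A2. So $s<1$, and the nonnegative matrices
$$\boldsymbol\Omega^c_w=\Big(\mathbf I+\frac{\boldsymbol\tau^f\mathbf 1^\top}{1-s}\Big)\boldsymbol\Omega^{f,c}_w$$
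solve (2).

**Part (c).** In the same way, $\delta^-=0$ exactly when (5) has a nonnegative solution whose matrices do not depend on $c$. By the spanning hypothesis, this means
$$\mathbf M^f_u+r_u\boldsymbol\tau^f\mathbf 1^\top=r_u\mathbf I.$$
The off-diagonal entries force $\boldsymbol\tau^f=0$. The $(1,1)$ entry then gives $r_u=\sum_wp(w\mid u)\Omega^f_w(1,1)$, so $\mathbf r\in\mathcal K_W$. For the converse, take $\boldsymbol\Omega_w=h(w)\mathbf I$ and $\boldsymbol\tau^f=0$. ∎

### A.2 Proof of Theorem 2

We use two parts of the Perron–Frobenius theorem [9]. A positive matrix has a positive eigenvector for its spectral radius. If a nonnegative matrix has a positive eigenvector, the corresponding eigenvalue is its spectral radius. Throughout, $\mathbf M_u=\sum_wp(w\mid u)\boldsymbol\Omega_w$.

**Lemma 2.** *Every $\mathbf r\in\mathcal S_b$ equals $(\rho(\mathbf M_u))_u$ for some nonnegative $b\times b$ matrices $\boldsymbol\Omega_w$. If the $\boldsymbol\Omega_w$ are positive, then $(\rho(\mathbf M_u))_u\in\mathcal S_b$, and an open set of label channels works. If they are nonnegative and $(\rho(\mathbf M_u))_u$ is positive, then it lies in $\overline{\mathcal S_b}$.*

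*Proof.* The first claim follows from (2). For the second, let $\boldsymbol\pi_u$ be the normalized positive eigenvector of $\mathbf M_u$. Row $y$ of (2) is a linear system in the unknowns $\Omega_w(y,y')$, with coefficients $p(w\mid u)\pi_u(y')$. Summing these coefficients over $y'$ gives the proxy matrix, so the system has full row rank $k$. A positive solution therefore persists under small changes of the channel. For the third claim, add $\epsilon\mathbf J$ to each $\boldsymbol\Omega_w$ and use the continuity of $\rho$. ∎

**Necessity of (3).** Suppose (2) holds. For each $u$, define a Markov chain on labels whose transitions carry a mark $w$:
$$T_u(y',w\mid y)=\frac{p(w\mid u)\,\Omega_w(y,y')\,\pi_u(y')}{r_u\,\pi_u(y)}.$$
By (2), these numbers sum to one over $(y',w)$. Their support does not depend on $u$.

Fix $j$. Draw $y$ from a stationary law of $T_j$, and then draw $(y',w)$ from $T_j(\cdot\mid y)$. Let $\nu_j$ be the law of $w$. With $\phi=\log(\pi_j/\pi_u)$, nonnegativity of relative entropy gives
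$$0\le\mathbb E\log\frac{T_j(y',w\mid y)}{T_u(y',w\mid y)}=\sum_w\nu_j(w)\log\frac{p(w\mid j)}{p(w\mid u)}-\log\frac{r_j}{r_u}+\mathbb E[\phi(y')-\phi(y)].$$
The last term vanishes by stationarity. So $\mathcal S_b\subseteq\mathcal R_W$. The set $\mathcal R_W$ is closed, because the $\nu_j$ range over a compact set.

**Sufficiency with slack.** Round each $\nu_j$ to a probability vector with entries in $\frac1N\mathbb Z$, changing each entry by at most $1/N$. The right side of (3) changes by at most $k_WL/N<\gamma$, so the inequalities remain strict. With $G_j(u)=\prod_wp(w\mid u)^{\nu_j(w)}$, they say that
$$r_j\,G_j(u)/G_j(j)<r_u\qquad(u\ne j).\tag{6}$$

Arrange $kN$ labels in $k$ disjoint directed cycles of length $N$. On cycle $j$, mark exactly $N\nu_j(w)$ edges with $w$. For $\mathbf s\in\mathbb R^k$, let $\boldsymbol\Omega_w(\mathbf s)$ have entry $e^{s_j}/G_j(j)$ on each edge of cycle $j$ marked $w$, and zero elsewhere.

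The spectral radius of a weighted cycle is the geometric mean of its weights. Therefore
$$\rho(\mathbf M_u(\mathbf s))=\max_j\ e^{s_j}G_j(u)/G_j(j).$$
Define $\Psi_\epsilon(\mathbf s)=\big(\log\rho(\mathbf M_u(\mathbf s)+\epsilon\mathbf J)\big)_u$. By (6), $\Psi_0(\mathbf s)=\mathbf s$ on a small closed cube centered at $\log\mathbf r$. On this cube, $\Psi_\epsilon\to\Psi_0$ uniformly as $\epsilon\to0$.

For small $\epsilon>0$, the continuous map $\mathbf s\mapsto\log\mathbf r+\mathbf s-\Psi_\epsilon(\mathbf s)$ thus sends the cube into itself. Brouwer's theorem gives a fixed point, at which $\Psi_\epsilon(\mathbf s)=\log\mathbf r$. Lemma 2, applied to the positive matrices $\boldsymbol\Omega_w(\mathbf s)+\epsilon\mathbf J$, gives $\mathbf r\in\mathcal S_{kN}$.

**Density.** The inequalities (3) are jointly linear in $(\log\mathbf r,\nu_1,\dots,\nu_k)$. They hold strictly at $\mathbf r=\mathbf 1$ and $\nu_j=p(\cdot\mid j)$, because the laws $p(\cdot\mid u)$ are distinct. By taking convex combinations, for any $\mathbf r\in\mathcal R_W$ and $0<a<1$, they hold strictly at $(r_u^a)_u$ for suitable $\nu_j$. Letting $a\to1$ completes (a).

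**Part (b).** The cone $\mathcal K_W$ has dimension $k$, and its nonzero elements are positive. So each facet inequality $\mathbf a^\top\mathbf r\ge0$ has coefficients of both signs.

Suppose every facet inequality involves two coordinates. Each then has the form $r_j\le\Lambda r_u$. It holds on the generators of the cone, so $p(w\mid j)/p(w\mid u)\le\Lambda$ for all $w$. By (3), it holds on $\mathcal R_W$. Hence $\mathcal R_W\subseteq\mathcal K_W$. The reverse inclusion follows from $\mathcal K_W\setminus\{0\}\subseteq\mathcal S_b\subseteq\mathcal R_W$.

Otherwise, some facet normal has two nonzero entries $a_i,a_j$ of the same sign. Take $\mathbf v$ in the relative interior of that facet. Take a small $\mathbf d\ne0$ supported on $\{i,j\}$ with $\mathbf a^\top\mathbf d=0$. Then $\mathbf v\pm\mathbf d\in\mathcal K_W$. So each of the following families has the form $\mathbf M_u$ for some nonnegative $\boldsymbol\Omega_w$:
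$$\begin{pmatrix}v_u+d_u&0\\0&v_u-d_u\end{pmatrix},\qquad\begin{pmatrix}0&v_u+d_u\\v_u-d_u&0\end{pmatrix}.$$
Their spectral radii are $v_u+|d_u|$ and $\sqrt{v_u^2-d_u^2}$. The first vector of radii strictly violates the facet inequality if $a_i,a_j<0$. The second does so if $a_i,a_j>0$. The violation persists after adding a small $\epsilon\mathbf J$ to each $\boldsymbol\Omega_w$, and Lemma 2 finishes the proof. ∎

### A.3 Proof of Theorem 3

**The tables.** Take $\mu\ge\max(4b,2/\eta)$, and put $\mu_1=\mu$ and $\mu_2=\mu^3$. Let $U=(j,s)\in\mathbb Z_b\times\{1,2\}$, and use a single cell.

- The concept $C$ is uniform on $\mathbb Z_b$ and independent of $U$.
- The label is $Y=j+C+D \pmod b$. Here $p(D=i\mid U,C)=g_s\mu_s^{-i}$ for $0\le i<b$, and the normalizing constant satisfies $g_s\ge1-1/\mu_s$.
- The proxy is $W=(W_0,B)$, with components independent given $U$. The variable $B\in\{1,2\}$ equals $s$ with probability $2/3$. For $w\in\mathbb Z_b$,
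$$p(W_0=w\mid j,s)=\frac{\mu_s^{\,b\,1\{w=j\}}}{\mu_s^b+b-1}.$$
- Under $Q$, the index $j$ is uniform and independent of $s$, and $q(s=2)=1/\mu$.
- Under $P$, we set $p(j,s)\propto q(j,s)/a_s$, where $a_s=\mu_s/(\mu_s^b+b-1)$.

For each $s$, the $b\times b$ matrix of $W_0$ given $j$ is invertible. The full proxy matrix is their direct sum multiplied by $\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)\otimes\mathbf I$. So it has rank $2b$, and A2 holds.

**With the concept.** Keep a record exactly when $W_0=Y-C+1$, and replace $Y$ by $Y+1$. Equivalently, keep it when $W_0=j+D+1$, and replace $D$ by $D+1$ modulo $b$. Given $(U,C)$, the probability of keeping the record with new value $D=i$ is
$$\frac{g_s\mu_s^{-(i-1)}}{\mu_s^b+b-1}\quad(i\ge1),\qquad\qquad\frac{g_s\mu_s^{-(b-1)}\mu_s^b}{\mu_s^b+b-1}\quad(i=0).$$
Both expressions equal $a_s\,g_s\mu_s^{-i}$. Since $r_{(j,s)}\propto a_s$, equation (2) holds and $\delta=0$.

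**Without the concept.** Let $H=\{s=1,\ y=j+c\}$. Then $q(H)=(1-1/\mu)g_1\ge1-2/\mu$. Each target table in (1) gives $H$ mass at most $1/b$.

Each blind source table gives $H$ mass at most $p(s=1\mid W,Y)$. Because $C$ is uniform, $Y$ is independent of $(U,W)$. Because $j$ is uniform, $W_0$ is independent of $(s,B)$. Using $a_2\le\mu^{-3(b-1)}$ and $a_1\ge\frac12\mu^{-(b-1)}$, we obtain
$$p(s=1\mid W,Y)=p(s=1\mid B)\le2\,\frac{p(s=1)}{p(s=2)}\le2\mu\,\frac{a_2}{a_1}\le\frac4\mu\le\frac1b.$$
So every convex combination gives $H$ mass at most $1/b$. Hence $\delta^-\ge1-1/b-2/\mu$. ∎

### A.4 Proof of Proposition 1

After absorbing a constant into the matrices, we have $\mathbf M_u=\mathbf S+(\lambda-1)\boldsymbol\Omega_u$, where $\mathbf S=\sum_w\boldsymbol\Omega_w$.

**Upper inclusion.** The set $\mathcal B(b)$ is closed. By Lemma 2 and continuity, it suffices to consider positive matrices. Conjugate them all by the diagonal matrix formed from the Perron vector of $\mathbf S$. Every row of $\mathbf S$ then sums to $a=\rho(\mathbf S)$.

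Let $m_u$ be the largest row sum of $\boldsymbol\Omega_u$. Then $m_u\le a$. Also $\sum_um_u\le ab$, since $ab$ is the sum of all entries of $\mathbf S$. The spectral radius of a nonnegative matrix lies between its smallest and largest row sums. So $\rho(\mathbf M_u)=a(1+(\lambda-1)t_u)$ with $0\le t_u\le m_u/a$, which gives the inclusion.

**Lower inclusion.** Let $\mathbf t\in[0,1]^k$ with $\sum_ut_u\le(b+1)/2$. Pack the numbers $t_u$ into the fewest possible bins of capacity one. Any two bins have combined load greater than one. If there were $b+1$ or more bins, the total load would exceed $(b+1)/2$. So $b$ bins suffice.

Let $\ell_y$ be the load of bin $y\le b$, which may be empty. Take diagonal matrices with
$$\Omega_w(y,y)=t_w1\{w\in\text{bin }y\}+\frac{1-\ell_y}{k+\lambda-1}.$$
Then $M_u(y,y)=1+(\lambda-1)t_u1\{u\in\text{bin }y\}$. Hence $\rho(\mathbf M_u)=1+(\lambda-1)t_u$, and Lemma 2 applies.

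If $b\ge k$, each $t_u$ can have its own bin. So $\overline{\mathcal S_b}$ contains $\mathcal B(k)=\{\mathbf r>0:\max_u r_u\le\lambda\min_u r_u\}$. By Theorem 2 and (3), we also have $\overline{\mathcal S_b}\subseteq\mathcal R_W\subseteq\mathcal B(k)$. ∎

### A.5 Proof of Theorem 4

We first prove a multivariate debiasing lemma, following the ideas of [8, 15, 17, 21].

**Lemma 3.** *Let $\mathcal V\subset\mathbb R^d$ be finite, let $G:\mathbb R^d\to\mathbb R^e$ be smooth, and let $\eta>0$. There is a randomized estimator $\hat G$ with the following properties, under every law of i.i.d. observations in $\mathcal V$ with mean $\theta$:*

- *$\mathbb E\hat G=G(\theta)$;*
- *$\hat G$ is always within $\eta$, in maximum norm, of some value of $G$;*
- *the expected number of observations is bounded in terms of $\mathcal V$, $G$ and $\eta$.*

*Proof.* We work coordinatewise. Implicit constants depend only on $\mathcal V$ and $G$. For $n$ observations with mean $\bar v$ and empirical covariance $\Sigma$, normalized by $n$, put
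$$G_n=G(\bar v)-\frac1{2n}\langle\Sigma,\nabla^2G(\bar v)\rangle.$$
For $2n$ observations, let $D_n$ be $G_{2n}$ minus the average of $G_n$ over all subsets of size $n$.

Fix any $2n$ observations, with mean $\bar v$ and covariance $\Sigma$. Let $\bar v'$ and $\Sigma'$ be those of a uniformly random half. Then $\bar v'-\bar v$ has mean zero and covariance $\Sigma/(2n-1)$. Hoeffding's tail bound for means of bounded variables also holds without replacement [7]. It gives $\mathbb E\|\bar v'-\bar v\|^3=O(n^{-3/2})$ and $\mathbb E\|\Sigma'-\Sigma\|=O(n^{-1/2})$.

By Taylor's theorem, the average of $G_n$ over halves is
$$G(\bar v)+\Big(\frac1{2(2n-1)}-\frac1{2n}\Big)\langle\Sigma,\nabla^2G(\bar v)\rangle+O(n^{-3/2})=G_{2n}+O(n^{-3/2}).$$
So $|D_n|=O(n^{-3/2})$ for every sample.

Let $n_i=2^in_0$. Draw an independent level $I\ge0$ with probabilities $\beta_i=(1-2^{-3/2})2^{-3i/2}$, and set
$$\hat G=G_{n_0}+D_{n_I}/\beta_I.$$
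We have $\mathbb ED_n=\mathbb EG_{2n}-\mathbb EG_n$ and $\mathbb EG_n\to G(\theta)$. So $\mathbb E\hat G$ telescopes to $G(\theta)$. The estimate is always within $O(1/n_0)$ of $G$ evaluated at the mean of the first $n_0$ observations. Choose $n_0$ to make this at most $\eta$. The expected number of observations is $\sum_i2n_i\beta_i=O(n_0)$. ∎

**A smooth solution.** Let $\Theta$ be the closure of the set of vectors $\theta$ arising from $\mathcal M_\varepsilon$. It is compact. Fix $\theta_0\in\Theta$. The singular value bounds persist at $\theta_0$, so we can select $k$ independent rows of $\mathbf A$ and of each $\mathbf A_c$. A prime denotes restriction to the selected rows.

For $\theta$ near $\theta_0$, these submatrices keep full row rank, so their pseudoinverses are smooth in $\theta$. As in moment matching for label shift [14], define
$$h(\theta)=(\mathbf A')^\dagger\,(q(f))'_f,\qquad\mathbf z_{c,y}(\theta)=\Big(\sum_wh(w)\,p(f,c,w,y)\Big)'_f.$$
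Write $\boldsymbol\omega_{c,y}=(\Omega^c_w(y,y'))_{w,y'}$, and consider the system
$$\mathbf A_c'\,\boldsymbol\omega_{c,y}=\mathbf z_{c,y}(\theta)\qquad\text{for all }c,y.\tag{7}$$

Suppose this $\theta$ comes from a model in $\mathcal M_\varepsilon$. The selected $k\times k$ submatrices of $[p(u,f)]$ and $[p(u,f,c)]$ are invertible, because they are factors of $\mathbf A'$ and $\mathbf A'_c$. As in Lemma 1, it follows that $\sum_wh(w)p(w\mid u)=r_u$. So (7) reads
$$\sum_up(u,f,c)\Big[\sum_{w,y'}p(w\mid u)\,\Omega_w^c(y,y')\,\pi_{c,u}(y')-r_u\pi_{c,u}(y)\Big]=0$$
for the selected $f$. This is equivalent to (2).

Take a sequence of such models with $\theta\to\theta_0$, and a convergent subsequence of their solutions. The limit $\boldsymbol\omega^0$ solves (7) at $\theta_0$ and has entries in $[\varepsilon,1/\varepsilon]$. Hence
$$\boldsymbol\omega_{c,y}(\theta)=\boldsymbol\omega^0_{c,y}+(\mathbf A'_c)^\dagger\big(\mathbf z_{c,y}(\theta)-\mathbf A'_c\boldsymbol\omega^0_{c,y}\big)$$
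is a smooth solution of (7) near $\theta_0$. On a small enough open neighborhood, its entries lie in $[\varepsilon/2,2/\varepsilon]$.

Cover $\Theta$ by finitely many such neighborhoods. On the complement of $\Theta$, use the constant array of ones. Combine these functions with a smooth partition of unity. The resulting $\boldsymbol\Omega(\theta)$ is smooth and has entries in $[\varepsilon/2,2/\varepsilon]$ everywhere. Since the solutions of (2) form a convex set, it solves (2) for every model in $\mathcal M_\varepsilon$.

**Exactness and cost.** Pair a source record with a target record, and concatenate the one-hot encodings of $(F,C,W,Y)$ and of the target's $F$. This vector has mean $\theta$. Lemma 3 with $\eta=\varepsilon/2$ implements step 1 of Algorithm 1. The probabilities in step 3 are then nonnegative and sum to at most one.

The estimate is independent of the record drawn in step 2. So for any measurable set $\mathcal E$, the probability that a round outputs a point of $\mathcal E\times\{c\}\times\{y\}$ is
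$$\frac\varepsilon{3b}\sum_uP(U=u,X\in\mathcal E,C=c)\,r_u\,\pi_{c,u}(y)=\frac{\varepsilon}{3b}\,Q(X\in\mathcal E,C=c,Y=y).$$
Rounds are i.i.d., so the output has law $Q_{XCY}$, and the expected number of rounds is $3b/\varepsilon$. By Wald's identity [23], the expected number of records is $3b/\varepsilon$ times the expected number per round, which Lemma 3 bounds.

**Interior shifts.** It remains to find a positive solution of (2) when $\mathbf r$ is interior. Fix $c$. Since the proxy matrix has rank $k$, there are vectors $\mathbf d_w$ with $\sum_wp(w\mid u)d_w(y)=1/\pi_{c,u}(y)$ for all $u,y$. For small $a>0$, the matrices
$$\mathbf I+a\big(\mathbf J-\operatorname{diag}(\mathbf d_w)\big)$$
are positive and solve (2) for the shift $\mathbf 1$.

Since $\mathbf r$ is interior, (2) has a nonnegative solution for $\mathbf r-a'\mathbf 1$ with some $a'>0$. Adding $a'$ times the matrices above gives a positive solution for $\mathbf r$. Together with the rank conditions, this places the model in $\mathcal M_\varepsilon$ for all small $\varepsilon$. ∎
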